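\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\zz}{\mathsf z}
\newcommand{\yy}{\mathsf y}
\newcommand{\ww}{\mathsf w}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\numberwithin{equation}{section}

\title{Smooth Primal-Dual Finite Sums with Invertible Coupling:\\
Nearly Matching Bounds in Every High-Dimensional Norm}
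\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\min_x\max_v h(x)+\pair{Kx}{v}-\ell(v)$ in arbitrary finite-dimensional normed spaces. Here $h$ and $\ell$ are averages of $n$ and $n'$ convex functions with mean smoothness constants $\mu$ and $\nu$, the operator $K$ is invertible, and $\kappa=\mu\nu\|K^{-1}\|^2$. In \emph{every} normed space of dimension $d$, already for $K=\Id$, any randomized method needs $\Omega(\min\{d,\sqrt{n\kappa/\ln(\kappa/n)}\,\ln(1/\varepsilon)\})$ calls to the summands of $h$ to reduce the primal-dual gap by a factor $\varepsilon$. This holds when $\kappa/n$, $d/n$ and $1/\varepsilon$ exceed a universal constant and $\ln\ln(1/\varepsilon)\le\sqrt{\kappa/n}$, and the same is true for $\ell$. Conversely, a method that solves linear systems with $K$ and $K^*$ needs only $O((n+\sqrt{n\kappa})\ln(2/\varepsilon))$ and $O((n'+\sqrt{n'\kappa})\ln(2/\varepsilon))$ calls to the two sums. It requires no Bregman function and no strong convexity of $h$ or $\ell$, and its constants do not depend on the spaces.
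\end{abstract}

\section{Introduction}

Variance reduction \cite{JZ,XZ} lowers the cost of minimizing an average of $n$ smooth convex functions. In Euclidean spaces its limits are well understood: for a condition number $\kappa\ge n$, about $\sqrt{n\kappa}\ln(1/\varepsilon)$ gradients of summands are sufficient \cite{AZ,LZ} and, in high dimension, necessary \cite{WS}. Dung and V\~u \cite{DV} brought variance reduction to the following problem, which has a finite sum on each side and allows arbitrary norms.

\begin{problem}\label{prob}
Let $\XX$ and $\YY$ be finite-dimensional real normed spaces, let $K\colon\XX\to\YY$ be linear, and let $f\in\Gamma_0(\XX)$ and $g\in\Gamma_0(\YY)$. Let $h=\frac1n\sum_{i=1}^nh_i$ on $\XX$ and $\ell=\frac1{n'}\sum_{j=1}^{n'}\ell_j$ on $\YY^*$ be convex and differentiable. Find a saddle point $\zz^\star=(x^\star,v^\star)$ of
\[
G(x,v)=h(x)+f(x)+\pair{Kx}{v}-g^*(v)-\ell(v).
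\]
The associated primal objective is $h+f+(\ell^*\,\square\,g)\circ K$, where $\square$ is the infimal convolution. Accuracy is measured by the gap
\[
\Delta(x,v)=G(x,v^\star)-G(x^\star,v).
\]
\end{problem}

The method of \cite{DV} needs a strongly convex Bregman function on each side. It gives $\E\Delta=O(1/N)$ after $N$ stages \cite[Theorem 3.6]{DV}, and a linear rate if $f$ and $g^*$ are strongly convex relative to the Bregman functions \cite[Theorem 3.8]{DV}. Since the norms are arbitrary, two questions arise. Is there a norm in which the Euclidean complexity can be substantially improved? Can both sums be sampled in a norm that has no good Bregman function, such as $\|\cdot\|_\infty$?

For Euclidean norms, the framework goes back to \cite{CP}, and variance reduction for strongly convex-concave problems was developed in \cite{PB,JST}. A coupling of full rank can replace strong convexity on one side \cite{DH} or on both \cite{KGR}. Optimal deterministic bounds for this situation are given in \cite{KB}.

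For other norms, the accelerated finite-sum methods of \cite{LZ,LLZ} sample one sum and evaluate a mirror map exactly. The lower bounds for smooth problems in \cite{GN,DG20,DG24} concern a single function, mainly in $p$-norms and Schatten norms. We know of no lower bound of accelerated order for smooth finite sums that covers all norms. We also know of no method that samples both sums at a rate independent of the space.

We answer the two questions as follows. All summands are assumed convex, with Lipschitz gradients.
\begin{enumerate}
\item No norm improves on the Euclidean complexity by more than a factor of order $\sqrt{\ln(\kappa/n)}$ (Theorem~\ref{t:low}). This holds for randomized methods when $\kappa/n$ is large, $\varepsilon$ lies in the range \eqref{e:range}, and the dimension is at least proportional to the number of calls. It applies when $f=0$, $g^*=0$ and $K=\Id$. It also applies under the hypotheses of \cite[Theorem 3.8]{DV}, for a suitable Bregman function.
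\item If $f=0$, $g^*=0$, and systems with the invertible operators $K$ and $K^*$ can be solved, then the Euclidean complexity is attained for both sums at once, in every norm and without Bregman functions (Theorem~\ref{t:up}).
\item For general $f$, sampling may gain almost nothing: on the unit ball of $\|\cdot\|_\infty$ in high dimension, full gradients are optimal up to a logarithm (Corollary~\ref{c:cube}).
\end{enumerate}

Section 2 collects the tools and the oracle model. Section 3 gives the algorithm and then the lower bounds.

\medskip
\noindent{\bf Notations.} The norms of $\XX$, $\YY$ and their duals are all written $\|\cdot\|$. On $\RR^m$ we use the Euclidean norm $|\cdot|$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a subset of $\RR$, $|\cdot|$ is its length. The set $\Gamma_0(\XX)$ consists of the proper lower semicontinuous convex functions on $\XX$, and $t_+=\max\{t,0\}$. The symbols $C,C_0,C_1,c_0,c_1,c_2$ denote positive universal constants.

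\section{Preliminaries}

\subsection{Bregman distances and normed spaces}

For a differentiable convex function $F$, set $D_F(x,y)=F(x)-F(y)-\pair{\nabla F(y)}{x-y}$. We apply this notation to the data $h$ and $\ell$. Averaging independent vectors need not reduce their norm. Part (iii) below, a classical martingale argument (compare \cite{Pi}), shows that it does reduce their effect on a smooth function.

\begin{lemma}\label{l:breg}
Let $F$ be convex, with an $L$-Lipschitz gradient on a finite-dimensional normed space. For all $x,y,e$ the following hold.
\begin{enumerate}
\item $\frac1{2L}\|\nabla F(x)-\nabla F(y)\|^2\le D_F(x,y)\le\frac L2\|x-y\|^2$.
\item $D_F(x+e,y)\le L\|e\|^2+2D_F(x,y)$.
\item If $Z=\sum_rZ_r$ is a finite sum of independent, centered, bounded random vectors, then $\E D_F(x+Z,y)=D_F(x,y)+\E D_F(x+Z,x)$ and
\[
\E\big[D_F(x+Z,x)+D_F(x,x+Z)\big]\le L\sum_r\E\|Z_r\|^2 .
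\]
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in (i) is the descent lemma. We have the identity
\begin{equation}\label{e:three}
D_F(x+e,y)=D_F(x,y)+\pair{\nabla F(x)-\nabla F(y)}{e}+D_F(x+e,x).
\end{equation}
Its left side is nonnegative and its last term is at most $L\|e\|^2/2$. Minimizing over $e$ gives the lower bound in (i). Young's inequality and (i) then give (ii). The first claim of (iii) follows from \eqref{e:three} with $e=Z$. In the second, the left side equals
\[
\E\pair{\nabla F(x+Z)-\nabla F(x)}{Z}=\sum_r\E\pair{\nabla F(x+Z)-\nabla F(x+Z-Z_r)}{Z_r},
\]
because $Z_r$ is centered and independent of $Z-Z_r$. The Lipschitz condition concludes the proof.
\end{proof}

The only fact we need about general norms is the proportional Dvoretzky--Rogers factorization of Bourgain and Szarek.

\begin{lemma}[\cite{BS}; see also \cite{Gi}]\label{l:BS}
For every normed space $\XX$ of dimension $d$ and every positive integer $m\le d/2$, there are linear maps $P\colon\RR^m\to\XX$ and $Q\colon\XX\to\RR^m$ such that
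\[
QP=\Id,\qquad \|Py\|\le C_0|y|,\qquad \|Qx\|_\infty\le\|x\|\qquad(y\in\RR^m,\ x\in\XX).
\]
\end{lemma}

\subsection{Assumptions}

\begin{assumption}\label{a:sum}
Each $h_i$ is convex with a $\mu_i$-Lipschitz gradient, and each $\ell_j$ is convex with a $\nu_j$-Lipschitz gradient. The constants $\mu_i,\nu_j>0$ are known. We set $\mu=\frac1n\sum_i\mu_i$ and $\nu=\frac1{n'}\sum_j\nu_j$.
\end{assumption}

\begin{assumption}\label{a:inv}
We have $f=0$ and $g^*=0$, and $K$ is bijective. We set $\kappa=\mu\nu\|K^{-1}\|^2$.
\end{assumption}

\begin{remark}
Assumption~\ref{a:sum} is condition (B1) of \cite{DV} together with convexity of the summands, on which \cite[Lemma 3.3]{DV} also relies. Under both assumptions the primal problem is the allocation problem
\[
\text{minimize}\quad\frac1n\sum_ih_i(x)+\frac1{n'}\sum_j\ell_j^*(y_j)\quad\text{subject to}\quad\frac1{n'}\sum_jy_j=Kx .
\]
Since $\ell^*\circ K$ is strongly convex and $h$ is differentiable, there is a unique saddle point. It is characterized by $Kx^\star=\nabla\ell(v^\star)$ and $K^*v^\star=-\nabla h(x^\star)$. Consequently
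\begin{equation}\label{e:gap}
\Delta(x,v)=\Delta_1(x)+\Delta_2(v),\qquad\Delta_1=D_h(\cdot,x^\star),\quad\Delta_2=D_\ell(\cdot,v^\star).
\end{equation}
\end{remark}

\begin{definition}
A \emph{call to $h$} specifies an index $i$ and any point $x\in\XX$, and returns $h_i(x)$ and $\nabla h_i(x)$. Calls to $\ell$ are defined in the same way. A \emph{method} knows all the data except the summands. It chooses its calls, its stopping time and its output $\hat\zz$ by arbitrary measurable, possibly randomized, rules. It is \emph{$\varepsilon$-accurate} on a class if $\E\Delta(\hat\zz)\le\varepsilon\Delta(0,0)$ for every instance in the class.
\end{definition}

\section{Main results}

Under Assumption~\ref{a:inv}, define $H(x,v)=h(x)+\ell(v)$ and
\[
J\colon\XX^*\times\YY\to\XX\times\YY^*\colon(\xi,\zeta)\mapsto\big(K^{-1}\zeta,\,-(K^*)^{-1}\xi\big).
\]
Then $\zz^\star=J\nabla H(\zz^\star)$, and $\pair{(\xi,\zeta)}{J(\xi,\zeta)}=0$ for all $(\xi,\zeta)$. The following algorithm moves each variable along a sampled gradient of the function on the \emph{other} side, so it needs no mirror map.

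\begin{algorithm}\label{alg}
Set $q_i=\mu_i/(n\mu)$, $q_j'=\nu_j/(n'\nu)$, and
\[
\gamma=\frac1{10\sqrt{1+\kappa}},\quad b=\lceil\sqrt n\,\rceil,\quad b'=\lceil\sqrt{n'}\,\rceil,\quad\eta=\frac2{5b},\quad\eta'=\frac2{5b'} .
\]
Given snapshots $\bar x_k,\bar v_k$, let $\widetilde\nabla_k(x,v)$ be the pair
\[
\Big(\nabla h(\bar x_k)+\frac1b\sum_{r=1}^b\frac{\nabla h_{i_r}(x)-\nabla h_{i_r}(\bar x_k)}{nq_{i_r}},\ \
\nabla\ell(\bar v_k)+\frac1{b'}\sum_{r=1}^{b'}\frac{\nabla\ell_{j_r}(v)-\nabla\ell_{j_r}(\bar v_k)}{n'q'_{j_r}}\Big),
\]
with new independent indices $i_r\sim q$ and $j_r\sim q'$ at each evaluation. Start from $\zz_0=(x_0,v_0)=(\bar x_0,\bar v_0)$.

\noindent{\bf Iterate:} for $k=0,1,\ldots$
\[
\begin{cases}
\ww_k=\big((1-\eta-\gamma)x_k+\eta\bar x_k,\ (1-\eta'-\gamma)v_k+\eta'\bar v_k\big),\\
\yy_k=(y_k,u_k)=\ww_k+\gamma J\widetilde\nabla_k(\zz_k),\\
\zz_{k+1}=(x_{k+1},v_{k+1})=\ww_k+\gamma J\widetilde\nabla_k(\yy_k),\\
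\bar x_{k+1}=x_k\text{ with probability }\eta+\gamma/2,\text{ and }\bar x_{k+1}=\bar x_k\text{ otherwise},\\
\bar v_{k+1}=v_k\text{ with probability }\eta'+\gamma/2,\text{ and }\bar v_{k+1}=\bar v_k\text{ otherwise}.
\end{cases}
\]
\end{algorithm}

\begin{remark}
The algorithm builds on several known ideas.
\begin{enumerate}
\item It discretizes the flow $\dot\zz=J\nabla H(\zz)-\zz$, a form of Hamiltonian descent \cite{OM}. Without sampling, it is an extragradient scheme in the variables $\nabla H(\zz)$, with the conjugate of $H$ as its kernel. Conjugates are used in this way in \cite{LZ,CST}.
\item The estimator is that of \cite{JZ,XZ}. The pull towards the snapshot comes from \cite{AZ,AM}, and the random refresh from \cite{KHR}.
\item One could use $\ell^*\circ K$ as the kernel of a method for a single sum. Each mirror step would then cost $n'$ calls to $\ell$. Here that step is sampled too.
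\end{enumerate}
\end{remark}

We write $\E_k$ for the expectation conditional on the history before iteration $k$.

\begin{lemma}\label{l:step}
Under Assumptions~\ref{a:sum} and \ref{a:inv},
\begin{align}
\E_kD_h(x_{k+1},y_k)&\le\E_k\big[\tfrac12D_\ell(v_k,u_k)+\eta'D_\ell(\bar v_k,u_k)\big],\label{e:s1}\\
\E_kD_\ell(v_{k+1},u_k)&\le\E_k\big[\tfrac12D_h(x_k,y_k)+\eta D_h(\bar x_k,y_k)\big].\label{e:s2}
\end{align}
\end{lemma}

\begin{proof}
By symmetry it suffices to prove \eqref{e:s1}. Put $D=D_\ell(v_k,u_k)$, $\bar D=D_\ell(\bar v_k,u_k)$ and
\[
\sigma(v)=\sum_{j=1}^{n'}\frac{\|\nabla\ell_j(v)-\nabla\ell_j(\bar v_k)\|^2}{(n')^2q_j'} .
\]
Lemma~\ref{l:breg}(i), applied to each $\ell_j$, and the triangle inequality show that for every value of $u_k$,
\begin{equation}\label{e:sig}
\sigma(u_k)\le2\nu\bar D,\qquad\sigma(v_k)\le4\nu(D+\bar D).
\end{equation}
Let $y^0=\E_ky_k$. Then
\[
y_k=y^0+Z,\qquad x_{k+1}=y^0+e+Z',\qquad e=\gamma K^{-1}\big(\nabla\ell(u_k)-\nabla\ell(v_k)\big).
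\]
Here $Z$ is a sum of $b'$ independent centered vectors $Z_r$. Conditionally on $\yy_k$, so is $Z'$. In any norm $\E\|\xi-\E\xi\|^2\le4\E\|\xi\|^2$. Hence \eqref{e:sig} gives
\[
\mu\sum_r\E_k\|Z_r\|^2\le\frac{16\gamma^2\kappa}{b'}\E_k[D+\bar D],\qquad
\mu\sum_r\E_k\|Z'_r\|^2\le\frac{8\gamma^2\kappa}{b'}\E_k\bar D .
\]
Moreover $\mu\|e\|^2\le2\gamma^2\kappa D$ by Lemma~\ref{l:breg}(i). We apply Lemma~\ref{l:breg}(iii) to $Z'$ conditionally on $\yy_k$, then part (ii), and then part (iii) to $Z$:
\begin{align*}
\E_kD_h(x_{k+1},y_k)&\le\mu\sum_r\E_k\|Z_r'\|^2+\E_kD_h(y^0+e,y_k)\\
&\le\mu\sum_r\E_k\|Z_r'\|^2+\mu\E_k\|e\|^2+2\E_kD_h(y^0,y^0+Z)\\
&\le\gamma^2\kappa\,\E_k\big[34D+40\bar D/b'\big].
\end{align*}
Since $\gamma^2\kappa\le1/100$, this implies \eqref{e:s1}.
\end{proof}

\begin{theorem}\label{t:up}
Under Assumptions~\ref{a:sum} and \ref{a:inv}, Algorithm~\ref{alg} satisfies
\[
\E\Delta(\zz_k)\le2\Big(1-\frac1{20\sqrt{1+\kappa}}\Big)^k\Delta(\zz_0).
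\]
For $\varepsilon\in(0,1)$, it reaches $\E\Delta(\zz_k)\le\varepsilon\Delta(\zz_0)$ in $\lceil20\sqrt{1+\kappa}\ln(2/\varepsilon)\rceil$ iterations, each with two applications of $J$. The expected numbers of calls to $h$ and to $\ell$ are, with universal constants,
\[
O\big((n+\sqrt{n\kappa})\ln(2/\varepsilon)\big)\quad\text{and}\quad O\big((n'+\sqrt{n'\kappa})\ln(2/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
By \eqref{e:gap}, $\Delta$ and $H$ differ by an affine function. In particular,
\[
\Delta_1(x)=\Delta_1(y_k)+\pair{\nabla\Delta_1(y_k)}{x-y_k}+D_h(x,y_k).
\]
Average this identity over $x=x_k,\bar x_k,x^\star$ with weights $1-\eta-\gamma$, $\eta$, $\gamma$, and do the same for $\Delta_2$. The first weight is at least $1/2$ on both sides. With
\begin{align*}
W&=(1-\eta-\gamma)\Delta_1(x_k)+\eta\Delta_1(\bar x_k)+(1-\eta'-\gamma)\Delta_2(v_k)+\eta'\Delta_2(\bar v_k),\\
U&=\tfrac12D_H(\zz_k,\yy_k)+\eta D_h(\bar x_k,y_k)+\eta'D_\ell(\bar v_k,u_k),
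\end{align*}
we obtain $W\ge\Delta(\yy_k)+\pair{\nabla\Delta(\yy_k)}{\ww_k+\gamma\zz^\star-\yy_k}+U$. Expanding $\Delta(\zz_{k+1})$ around $\yy_k$ therefore gives
\[
\Delta(\zz_{k+1})\le W+\gamma\pair{\nabla\Delta(\yy_k)}{J\widetilde\nabla_k(\yy_k)-\zz^\star}+D_H(\zz_{k+1},\yy_k)-U .
\]
Given the past and $\yy_k$, the vector $J\widetilde\nabla_k(\yy_k)-\zz^\star$ has mean $J\nabla\Delta(\yy_k)$, so the pairing has mean zero. Lemma~\ref{l:step} gives $\E_kD_H(\zz_{k+1},\yy_k)\le\E_kU$. Thus $\E_k\Delta(\zz_{k+1})\le W$.

Set $\Phi_k=\Delta(\zz_k)+\Delta(\bar x_k,\bar v_k)$. The refresh rule yields
\[
\E_k\Delta_1(\bar x_{k+1})=(\eta+\gamma/2)\Delta_1(x_k)+(1-\eta-\gamma/2)\Delta_1(\bar x_k),
\]
and similarly for $\Delta_2$. Adding, we get $\E_k\Phi_{k+1}\le(1-\gamma/2)\Phi_k$. Since $\Phi_0=2\Delta(\zz_0)$, the rate follows.

The initialization costs $n$ calls to $h$. An iteration costs at most $4b+(\eta+\gamma/2)n\le9\sqrt n+\gamma n/2$ such calls on average. The count for $\ell$ is the same with $n'$ in place of $n$.
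\end{proof}

\begin{remark}
The gap may vanish away from the saddle point, but one more pass over the data gives a bound in norm. Indeed, by Lemma~\ref{l:breg}(i), the point $(\hat x,\hat v)=J\nabla H(\zz_k)$ satisfies
\[
\mu\|\hat x-x^\star\|^2+\nu\|\hat v-v^\star\|^2\le2\kappa\Delta(\zz_k).
\]
\end{remark}

We turn to the lower bound. In view of Lemma~\ref{l:BS}, we look for functions that are smooth for $\|\cdot\|_\infty$ and remain hard after a Euclidean quadratic is added. A function on $\RR^m$ is called \emph{$L$-smooth} below if its gradient is $L$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. The first step is a local smoothing of the maximum, in the spirit of \cite{GN}.

\begin{lemma}\label{l:smooth}
For $m\ge1$ and $\rho>0$ there is a convex function $S_\rho\colon\RR^m\to\RR$ with the following properties.
\begin{enumerate}
\item $\|y\|_\infty\le S_\rho(y)\le\|y\|_\infty+\rho$ and $\|\nabla S_\rho(y)\|_1\le1$.
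\item $S_\rho$ is $3(2+\ln 2m)/\rho$-smooth.
\item $S_\rho(y)$ and $\nabla S_\rho(y)$ are determined by the pairs $(t,y_t)$ with $|y_t|>\|y\|_\infty-\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=(y,-y)\in\RR^{2m}$, $M=\|y\|_\infty$ and $p=3+\ln2m$. Define
\[
S_\rho(y)=\min_{\theta\in\RR}\Big\{\theta+\frac\rho p\sum_{s=1}^{2m}\omega_s^p\Big\},\qquad\omega_s=\Big(1+\frac{z_s-\theta}\rho\Big)_+ .
\]
The expression in braces is jointly convex, so $S_\rho$ is convex. The minimizer is the unique solution of $\sum_s\omega_s^{p-1}=1$, and it lies in $[M,M+\rho)$. Hence $S_\rho(y)\ge M$, while the choice $\theta=M+\rho$ gives $S_\rho(y)\le M+\rho$.

By the implicit function theorem, the minimizer is a $C^1$ function of $z$. The gradient of the minimum with respect to $z$ is the probability vector $(\omega_s^{p-1})_s$. This proves (i). Terms with $z_s\le M-\rho$ vanish for every $\theta\ge M$, which proves (iii).

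The Hessian in $z$ is $\operatorname{diag}(\beta)-\beta\beta^{\top}/\sum_s\beta_s$, where $\beta_s=(p-1)\omega_s^{p-2}/\rho$. It is positive semidefinite, and its quadratic form is at most $\sum_s\beta_s$ on the unit cube. H\"older's inequality gives $\sum_s\omega_s^{p-2}\le(2m)^{1/(p-1)}\le3$, and (ii) follows.
\end{proof}

To obtain the factor $\ln(1/\varepsilon)$ we nest copies of this function at decreasing scales. Fix integers $T\ge48$ and $R\ge1$, and define
\[
\pi(t)=\min\Big\{1,\frac{\big((R+2)^{2t/T}-1\big)_+}{R+1}\Big\},\qquad\Psi(t)=\int_0^t\pi(s)\,ds .
\]
The function $\pi$ is continuous and nondecreasing. It equals $0$ for $t\le0$ and $1$ for $t\ge T/2$. Its one-sided derivatives satisfy
\begin{equation}\label{e:pi}
\pi'\le\frac{2\ln(R+2)}T\Big(\pi+\frac1{R+1}\Big).
\end{equation}
This inequality will keep the curvatures of the different scales from adding up.

Given $a^0,\ldots,a^R\in[0,1]^T$, we define points $c^r$ and functions $V_r$ on $\RR^{T(R+1-r)}$ for $r=R,\ldots,0$. Writing the variable as $(u,w)$ with $u\in\RR^T$, set
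\begin{equation}\label{e:V}
\begin{cases}
c^r=(a^r,\,c^{r+1}/16),\\
A_r(u,w)=8T\big(S_{1/T}(u-a^r)+S_{1/32}(w)\big)-T,\\
B_r(u,w)=-\pair{a^r}{u-a^r}+V_{r+1}(16w)/256,\\
V_r=B_r+\Psi(A_r-B_r).
\end{cases}
\end{equation}
For $r=R$ there is no variable $w$, the terms containing it are omitted, and $c^R=a^R$.

\begin{lemma}\label{l:V}
For $0\le r\le R$ the following hold.
\begin{enumerate}
\item $V_r$ is convex and continuously differentiable, and $\|\nabla V_r\|_1\le16T$.
\item $V_r(c^r)=0$ and $\nabla V_r(c^r)=-c^r$.
\item If $\|u-a^r\|_\infty\ge1/4$, then $V_r=A_r+\Psi(T/2)-T/2$ and $\nabla V_r=\nabla A_r$ at $(u,w)$.
\item $V_r$ is $\Lambda$-smooth, where $\Lambda=C_1\big(T^2\ln T+T\ln(R+2)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $r$. Note that $\|c^r\|_\infty\le1$.

(i) The map $(s,t)\mapsto t+\Psi(s-t)$ is convex and nondecreasing in each argument. Hence $V_r$ is convex, and
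\begin{equation}\label{e:grad}
\nabla V_r=\pi_r\nabla A_r+(1-\pi_r)\nabla B_r,\qquad\pi_r=\pi(A_r-B_r)\in[0,1].
\end{equation}
We have $\|\nabla A_r\|_1\le16T$ and $\|\nabla B_r\|_1\le T+16T/16=2T$.

(ii) By induction, $B_r(c^r)=0$ and $\nabla B_r(c^r)=-c^r$. Also $A_r(c^r)\le8T(\frac1{48}+\frac1{16}+\frac1{32})-T<0$. So $\Psi(A_r-B_r)$ and $\pi_r$ vanish at $c^r$.

(iii) Let $M=\|u-a^r\|_\infty\ge1/4$. Parts (i) and (ii) give $V_{r+1}(16w)\le16T(16\|w\|_\infty+1)$. Therefore
\[
B_r\le TM+T\|w\|_\infty+T/16,\qquad A_r\ge8T(M+\|w\|_\infty)-T .
\]
Thus $A_r-B_r\ge7TM-17T/16>T/2$, and the claim follows.

(iv) By Lemma~\ref{l:smooth}(ii), each $A_r$ is $\Lambda_A$-smooth with
\[
\Lambda_A=24T\big(T(2+\ln2T)+32(2+\ln2TR)\big).
\]
Suppose that $V_{r+1}$ is $\Lambda_{r+1}$-smooth, with $\Lambda_{R+1}=0$. Then $B_r$ is $\Lambda_{r+1}$-smooth too. Put $\Lambda_\pi=648\,T\ln(R+2)$. From \eqref{e:pi}, \eqref{e:grad} and $\|\nabla A_r-\nabla B_r\|_1\le18T$ we get, at every point $y$,
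\[
\limsup_{y'\to y}\frac{\|\nabla V_r(y')-\nabla V_r(y)\|_1}{\|y'-y\|_\infty}
\le\pi_r\Lambda_A+(1-\pi_r)\Lambda_{r+1}+\Lambda_\pi\Big(\pi_r+\frac1{R+1}\Big).
\]
A uniform bound on the left side is a global Lipschitz constant. So $V_r$ is $\Lambda_r$-smooth with
\[
\Lambda_r=\max\{\Lambda_A+\Lambda_\pi,\Lambda_{r+1}\}+\Lambda_\pi/(R+1).
\]
There are $R+1$ steps, hence $\Lambda_r\le\Lambda_A+2\Lambda_\pi\le\Lambda$ for a suitable $C_1$.
\end{proof}

Now draw independent blocks $a^{i,r}$ uniformly from $[0,1]^T$, for $1\le i\le n$ and $0\le r\le R$. Let $V^i$ and $c^{(i)}$ be the function $V_0$ and the point $c^0$ built from $a^{i,0},\ldots,a^{i,R}$. Put $c=(c^{(1)},\ldots,c^{(n)})\in\RR^{nT(R+1)}$.

\begin{lemma}\label{l:info}
Consider a randomized procedure that makes $N$ adaptive calls $(i,y)\mapsto(V^i(y),\nabla V^i(y))$, where $N$ may be random, and returns $\hat c$. With expectations over the blocks and the internal randomness,
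\[
\E|\hat c-c|^2\le\frac{nT}{24}\,256^{-R}\quad\Longrightarrow\quad\E N\ge\frac{nTR}{32}.
\]
\end{lemma}

\begin{proof}
We may assume $\E N<\infty$. Let $\rho=1/T$.

\emph{Step 1: a more informative oracle.} A \emph{probe} of a block $a$ at $u\in\RR^T$ returns the pairs $(t,a_t)$ with $|u_t-a_t|>M-\rho$, where $M=\|u-a\|_\infty$. These pairs determine $M$. If $M<1/4$, we say that the block is \emph{passed}, and we then disclose all of it.

A call $(i,y)$, with $y=(y^0,\ldots,y^R)$, is simulated as follows. Take the smallest $r$ for which $a^{i,r}$ has not been passed, and probe that block at $16^ry^r$. Repeat until a probe does not pass its block, or until all blocks of index $i$ are known.

Suppose the process stops at an unpassed block $r$. By Lemmas~\ref{l:V}(iii) and \ref{l:smooth}(iii), the last answer determines the value and gradient of $V_r$ at $16^r(y^r,\ldots,y^R)$. The earlier blocks are known, so \eqref{e:V} determines $V^i(y)$ and $\nabla V^i(y)$.

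Let $\Pi$ be the total number of passed blocks. Each call produces at most one probe that does not pass, so there are at most $N+\Pi$ probes.

\emph{Step 2: the conditional law.} Condition on the internal randomness and on all answers and disclosures so far. We claim that the coordinates of all blocks are independent, and that each is uniform on a known subinterval of $[0,1]$, possibly a point. This is true at the start. Let $I_1,\ldots,I_T$ be the intervals of the next block to be probed. A given answer fixes the returned coordinates, and hence $M$. The only condition it places on any other coordinate is $|u_t-a_t|\le M-\rho$. Thus the claim persists, with $I_t$ replaced by
\begin{equation}\label{e:int}
\{a_t\}\ \text{ if $t$ is returned},\qquad I_t\cap\{s:|u_t-s|\le M-\rho\}\ \text{ otherwise}.
\end{equation}
Disclosures also preserve the claim.

\emph{Step 3: the effect of one probe.} The \emph{gain} of a probe is the decrease of $\sum_t|I_t|$ under \eqref{e:int}. A subsequent disclosure is not counted. We show that the conditional expected gain is at most $6$.

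Fix $t$ with $|I_t|>0$, and condition also on the other coordinates $a_{-t}$ of the block. Put
\[
M_t=\max_{t'\ne t}|u_{t'}-a_{t'}|,\qquad E_t=\{s\in I_t:|u_t-s|>M_t-\rho\}.
\]
The coordinate $t$ is returned exactly when $a_t\in E_t$. This has probability $|E_t|/|I_t|$, and the length then drops by $|I_t|$. Otherwise $M=M_t$, and the length drops by $|E_t|$. The expected drop is therefore at most $2|E_t|$. Since $|I_t|\le1$,
\[
|E_t|\le2\rho+\mathsf P\big(|u_t-a_t|>M_t\,\big|\,a_{-t}\big).
\]
The events $\{|u_t-a_t|>M_t\}$ are disjoint. Averaging over $a_{-t}$ and summing over $t$ bounds the expected gain by $2(2\rho T+1)=6$.

\emph{Step 4: counting.} When a block is passed, all its intervals in \eqref{e:int} have length at most $1/2$. Its probes have then gained at least $T/2$ in total. Gains are nonnegative, and whether a further probe occurs is determined by the past. Summing the conditional bound of Step 3 gives $\frac T2\E\Pi\le6(\E N+\E\Pi)$. As $T\ge48$,
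\begin{equation}\label{e:count}
\E N\ge(T/12-1)\E\Pi\ge T\,\E\Pi/16 .
\end{equation}

Let $n_0$ be the number of indices $i$ with fewer than $R$ passed blocks at termination. For such an $i$, the block $a^{i,R}$ was never probed, so it is conditionally uniform on $[0,1]^T$. It appears in $c$ multiplied by $16^{-R}$. Hence $\E|\hat c-c|^2\ge256^{-R}\,T\,\E n_0/12$. The hypothesis forces $\E n_0\le n/2$. Then $\E\Pi\ge nR/2$, and \eqref{e:count} gives the result.
\end{proof}

We can now prove the lower bound for an arbitrary norm.

\begin{theorem}\label{t:low}
There are universal constants $c_0,C>0$ with the following property. Let $\XX$ be any normed space of dimension $d$. Let $n\ge1$, $\kappa$ and $\varepsilon$ satisfy
\begin{equation}\label{e:range}
\min\{d,\kappa\}\ge Cn,\qquad0<\varepsilon\le2^{-18},\qquad\ln\ln(1/\varepsilon)\le\sqrt{\kappa/n},
\end{equation}
and set
\[
N_0=c_0\min\Big\{d,\ \sqrt{\frac{n\kappa}{\ln(\kappa/n)}}\,\ln\frac1\varepsilon\Big\}.
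\]
\begin{enumerate}
\item Let $\mu\nu=\kappa$ and $n'\ge1$. Consider the instances satisfying Assumptions~\ref{a:sum} and \ref{a:inv} with $\YY=\XX$, $K=\Id$, $\mu_i=\mu$ and $\nu_j=\nu$. Every method that is $\varepsilon$-accurate on this class makes at least $N_0$ calls to $h$ in expectation on some instance, even if the $\ell_j$ are given to it. The same holds with $(h,n)$ and $(\ell,n')$ exchanged.
\item Let $\mu/\alpha=\kappa$. There is a quadratic form $\varphi$, $1$-strongly convex for the norm of $\XX$, with the following property. Suppose that a method returns $\hat x$ with
\[
\E F(\hat x)-\min F\le\varepsilon\big(F(0)-\min F\big),\qquad F=h+\alpha\varphi,
\]
whenever the $h_i$ are convex with $\mu$-Lipschitz gradients. Then it makes at least $N_0$ calls to $h$ in expectation on some instance.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parameters.} For a small constant $c_1\le1$, set
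\begin{gather*}
T_0=\Big\lfloor c_1\sqrt{\frac{\kappa/n}{\ln(\kappa/n)}}\Big\rfloor,\qquad R_0=\Big\lfloor\frac{\log_2(1/\varepsilon)-10}8\Big\rfloor,\\
T=\min\Big\{T_0,\Big\lfloor\frac d{4n}\Big\rfloor\Big\},\qquad R=\min\Big\{R_0,\Big\lfloor\frac d{2nT}\Big\rfloor-1\Big\}.
\end{gather*}
If $C$ is large in terms of $c_1$, then $T\ge48$, $R\ge1$ and $m:=nT(R+1)\le d/2$. Since $R+2\le\ln(1/\varepsilon)$, condition \eqref{e:range} gives $\Lambda\le C_1(c_1^2+c_1)\kappa/n$. We fix $c_1$ so that
\begin{equation}\label{e:Lam}
2C_0^2\,n\Lambda\le\kappa .
\end{equation}
If $T<T_0$ or $R<R_0$, then $nTR\ge d/8$. Otherwise $nTR=nT_0R_0$, where $R_0\ge\log_2(1/\varepsilon)/26$. In both cases $nTR/32\ge N_0$ for a small $c_0$.

\emph{The summands.} Take $P$ and $Q$ from Lemma~\ref{l:BS}, and split $Qx$ into $n$ parts $Q_ix\in\RR^{T(R+1)}$. For a number $\lambda>0$ chosen below, define
\begin{equation}\label{e:h}
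h_i(x)=n\lambda V^i(Q_ix),\qquad x^\star=Pc .
\end{equation}
By Lemma~\ref{l:V}, each $h_i$ is convex with an $n\lambda\Lambda$-Lipschitz gradient on $\XX$, and
\begin{equation}\label{e:hstar}
h(x^\star)=0,\qquad\nabla h(x^\star)=-\lambda Q^*c,\qquad h(0)\le16\lambda nT .
\end{equation}
A call to $h$ can be simulated by one call as in Lemma~\ref{l:info}. In each of the two cases we shall compute from the output of the method a vector $\hat c$ such that
\begin{equation}\label{e:goal}
\tfrac\lambda2\,\E|\hat c-c|^2\le16\varepsilon\lambda nT .
\end{equation}
This suffices. Indeed, $\varepsilon\le2^{-10}256^{-R}$, so \eqref{e:goal} implies the hypothesis of Lemma~\ref{l:info}. The expected number of calls, averaged over the blocks, is then at least $N_0$. Hence the same bound holds for some fixed choice of the blocks.

(i) Take $\lambda=C_0^2/\nu$ and $\ell_j(v)=|P^*v|^2/(2\lambda)$ for all $j$. These functions do not depend on the blocks, and their gradients are $\nu$-Lipschitz. By \eqref{e:Lam}, $n\lambda\Lambda\le\mu$.

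Put $v^\star=\lambda Q^*c$. Since $P^*Q^*=\Id$, we have $\nabla\ell(v^\star)=Pc=x^\star$. Also $v^\star=-\nabla h(x^\star)$, so $(x^\star,v^\star)$ is the saddle point. From \eqref{e:gap} and \eqref{e:hstar},
\[
\Delta(0,0)=h(0)-\tfrac\lambda2|c|^2\le16\lambda nT,\qquad
\Delta(x,v)\ge D_\ell(v,v^\star)=\tfrac\lambda2\big|\lambda^{-1}P^*v-c\big|^2 .
\]
If the method returns $(\hat x,\hat v)$, then $\hat c=\lambda^{-1}P^*\hat v$ satisfies \eqref{e:goal}.

For the last assertion of (i), note that $-G(-x,v)=\ell(v)+\pair{x}{v}-h(-x)$. This is a problem of the same form with primal space $\XX^*$ and with the two sums exchanged. The change of variables preserves the gap.

(ii) Choose a Euclidean norm $|\cdot|_0\ge\|\cdot\|$ on $\XX$, and set
\[
\varphi(x)=C_0^2|Qx|^2+|x-PQx|_0^2,\qquad\lambda=2\alpha C_0^2 .
\]
Since $\|x\|^2\le2\|PQx\|^2+2\|x-PQx\|^2\le2\varphi(x)$, the form $\varphi$ is $1$-strongly convex. It does not depend on the blocks. Again $n\lambda\Lambda\le\mu$ by \eqref{e:Lam}. We have $\alpha\nabla\varphi(x^\star)=\lambda Q^*c$, so $x^\star$ minimizes $F$. Finally,
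\[
F(0)-F(x^\star)\le16\lambda nT,\qquad F(x)-F(x^\star)\ge\alpha\varphi(x-x^\star)\ge\tfrac\lambda2|Qx-c|^2 .
\]
Thus $\hat c=Q\hat x$ satisfies \eqref{e:goal}.
\end{proof}

\begin{remark}
We record what the two theorems settle and what they leave open.
\begin{enumerate}
\item Suppose that \eqref{e:range} holds and that $d\ge\sqrt{n\kappa}\ln(1/\varepsilon)$. On the class of Theorem~\ref{t:low}(i), the number of calls to $h$ made by Algorithm~\ref{alg} is then optimal up to a factor $O(\sqrt{\ln(\kappa/n)})$, whatever the norm. The corresponding statement holds for $\ell$ and $n'$.
\item Complete the instance of Theorem~\ref{t:low}(ii) with $f=\alpha\varphi$, $\YY=\RR$, $K=0$, $\ell=0$ and $g^*(v)=\alpha v^2/2$. It then satisfies Assumptions 2.3--2.5 of \cite{DV}. So, in any given norm and in the range \eqref{e:range}, no improvement of \cite[Theorem 3.8]{DV} that covers all admissible Bregman functions can use fewer than $N_0$ calls.
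\item We do not know whether the factor $\sqrt{\ln(\kappa/n)}$ or the last condition in \eqref{e:range} can be removed. We make no optimality claim for $\kappa<Cn$. Algorithm~\ref{alg} applies $K^{-1}$, so it is not fully split in the sense of \cite{DV}.
\end{enumerate}
\end{remark}

The same functions show that, for general $f$, a bound on the norm of the solution cannot take the place of a Bregman function.

\begin{corollary}\label{c:cube}
Let $n\ge1$, and let $\mu/\varepsilon$ exceed a universal constant. There are a dimension $d$ and a function $f\in\Gamma_0(\XX)$, whose domain is the unit ball of $\XX=(\RR^d,\|\cdot\|_\infty)$, with the following property. Any method that guarantees $\E(h+f)(\hat x)-\min(h+f)\le\varepsilon$ for all convex $h_i$ with $\mu$-Lipschitz gradients makes
\[
\Omega\Big(\frac{n\mu}{\varepsilon\ln(\mu/\varepsilon)}\Big)
\]
calls to $h$ in expectation on some instance.
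\end{corollary}

\begin{proof}
Take $R=1$, $T=\lfloor c_2\mu/(\varepsilon\ln(\mu/\varepsilon))\rfloor$, $d=2nT$ and $\lambda=\mu/(n\Lambda)$. Define $h_i$ by \eqref{e:h} with $Q=\Id$. Let $f(x)=\lambda|x|^2/2$ on the unit ball, and $f=+\infty$ elsewhere. Then $c$ minimizes $h+f$, and the error at $x$ is at least $\lambda|x-c|^2/2$. Since $\Lambda\le2C_1T^2\ln T$,
\[
\E|\hat x-c|^2\le2n\Lambda\varepsilon/\mu\le4C_1c_2\,nT .
\]
For small $c_2$ and large $\mu/\varepsilon$, Lemma~\ref{l:info} applies and gives at least $nT/32$ calls.
\end{proof}

\begin{remark}
We close by comparing the lower bounds with earlier work.
\begin{enumerate}
\item The generalized conditional gradient method \cite{Ba} solves the problem of Corollary~\ref{c:cube} with $O(\mu/\varepsilon)$ full gradients. Sampling therefore saves at most a logarithm there. For a single function on the cube, lower bounds of this kind are due to \cite{GN} and, for randomized methods, to \cite{DG20}.
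\item Woodworth and Srebro \cite{WS} treat all randomized methods in Euclidean spaces, without our factor $\sqrt{\ln(\kappa/n)}$ but in much higher dimension. Their instances are modifications of a quadratic chain.

Quadratic instances cannot give Theorem~\ref{t:low} for $\|\cdot\|_\infty$. In that norm, with $K=\Id$, the $\pi/2$ theorem \cite{Ne} gives $\operatorname{tr}(\nabla^2\ell\,\nabla^2h)\le2\kappa$. So at most $k$ eigenvalues of this product exceed $2\kappa/k$. For $n=n'=1$, conjugate gradients then need only about $\min_k(k+\sqrt{\kappa/k})\asymp\kappa^{1/3}$ iterations, up to logarithms.
\item Maxima of hidden affine functions, nested over scales, appear in the nonsmooth lower bounds of \cite{NY,BGP}. Local smoothing and the transfer of lower bounds between norms by results of Dvoretzky type are used in \cite{GN,DG20}. To these ideas we add the transition function in \eqref{e:pi}, which controls the curvature across scales, and the interval count of Lemma~\ref{l:info}, which keeps the dimension proportional to the number of calls. Lemma~\ref{l:BS} then carries the construction to every norm.
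\end{enumerate}
\end{remark}

\end{document}
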